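# A direct proof of global convergence for the improved LS-RMIL-type conjugate gradient projection algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xia, Ma and Li proposed a conjugate gradient projection algorithm for nonlinear equations with convex constraints. Their main theorem states that, if the mapping is continuous and monotone and the problem has a solution, then the residuals of every infinite run tend to zero. We give a short, self-contained proof. One matrix identity yields all the required properties of the search direction, and one inequality bounds the residual in terms of the length of the accepted trial step. The full limit follows directly, with no argument by contradiction, no extraction of subsequences, and no intermediate result on the lower limit. Lipschitz continuity is not assumed.

**Keywords:** conjugate gradient projection method; monotone equations; global convergence; backtracking line search

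**Mathematics Subject Classification:** 65K05, 90C56

## 1. Introduction

Monotone equations arise in equilibrium modeling, sparse signal recovery and image restoration. We consider the constrained problem

$$\theta(a)=0,\qquad a\in\Theta, \tag{1.1}$$

where $\Theta\subseteq\mathbb R^n$ is non-empty, closed and convex, and $\theta:\mathbb R^n\to\mathbb R^n$ is continuous and monotone.

Many methods for (1.1) use the hyperplane projection technique of Solodov and Svaiter [1]. A line search from the iterate $a_k$ along a direction $d_k$ produces a trial point $z_k$. The vector $\theta(z_k)$ is then normal to a hyperplane that separates $a_k$ from the solutions. Yin et al. [2] combined this technique with a hybrid three-term conjugate gradient direction. Gonçalves and Menezes [3] and Ou and Li [4] developed frameworks covering whole classes of directions. Xia, Ma and Li [5] introduced the improved LS-RMIL-type (ILR) algorithm, whose direction has the form used in [2] with a different denominator. Their main result [5, Theorem 1] is that $\|\theta(a_k)\|\to0$ when (1.1) is solvable.

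Without Lipschitz continuity, the usual proof of such a result has three stages.

1. The distance to a solution is shown to decrease, which gives $\|z_k-a_k\|\to0$.
2. The residuals are supposed to stay away from zero. One deduces that the step lengths tend to zero and that the directions are bounded, and extracts convergent subsequences of iterates and directions. Passing to the limit in two inequalities gives a contradiction. This proves $\liminf\|\theta(a_k)\|=0$.
3. A further subsequence produces a cluster point that solves (1.1). The first stage is applied again at that point to obtain the full limit.

Jin et al. [6, Lemma 4.2 and Theorem 4.1] carry out all three stages for a related method. Hamiss et al. [7, Lemma 9 and Theorem 1] use the first two and state a lower limit. The argument printed in [5] also ends after the second stage, although its theorem asserts the full limit.

We keep the first stage and replace the other two by the single inequality (3.4). Its ingredients are classical. The computation at a rejected trial point is the one commonly used under a Lipschitz assumption, as in [7, Lemma 7 and Theorem 2]. Uniform continuity has long been used to analyze line searches, both in minimization [8, Chapter 14] and for variational inequalities [9]. Since the iterates stay in a ball, the required uniform continuity is automatic here. Our contribution is the resulting shorter proof, together with a compact derivation of the direction bounds.

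Throughout, $\langle\cdot,\cdot\rangle$ is the Euclidean inner product, $\|\cdot\|$ is the associated vector or operator norm, and $\theta_k=\theta(a_k)$.

## 2. Algorithm design

### 2.1. Search direction and its properties

Fix $\mu>0$ and $\tilde\nu\in(0,1)$. The direction of [5] is

$$d_0=-\theta_0,\qquad d_k=-\theta_k+\beta_kd_{k-1}+\varpi_ky_{k-1}\quad(k\ge1), \tag{2.1}$$

where $y_{k-1}=\theta_k-\theta_{k-1}$ and

$$\beta_k=\frac{\langle\theta_k,y_{k-1}\rangle}{c_k}-\frac{\|y_{k-1}\|^2\langle\theta_k,d_{k-1}\rangle}{c_k^2},\qquad \varpi_k=\frac{\nu_k\langle\theta_k,d_{k-1}\rangle}{c_k}. \tag{2.2}$$

With $s_{k-1}=a_k-a_{k-1}$, the remaining parameters are

$$c_k=\max\left\{\mu\|d_{k-1}\|\|y_{k-1}\|,\ -\langle\theta_{k-1},d_{k-1}\rangle,\ \|d_{k-1}\|^2\right\},$$

$$\nu_k=\min\left\{\tilde\nu,\ \max\left\{\frac{\langle\theta_k,y_{k-1}-s_{k-1}\rangle}{\|\theta_k\|^2},\,0\right\}\right\}.$$

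The following lemma gives the sufficient descent and trust-region properties with the same positive constants as in [5]:

$$M=1-\frac{(1+\tilde\nu)^2}{4},\qquad N=1+\frac{1+\tilde\nu}{\mu}+\frac1{\mu^2}.$$

Writing a conjugate gradient direction in matrix form goes back to Perry [10], and the completed square is a form of the descent estimate of Hager and Zhang [11].

**Lemma 1.** *If $\theta_0,\dots,\theta_k$ are nonzero, then $d_k$ is well defined and*

$$-\langle\theta_k,d_k\rangle\ge M\|\theta_k\|^2,\qquad M\|\theta_k\|\le\|d_k\|\le N\|\theta_k\|.$$

*Proof.* For $k=0$, put $Q=0$ and $\nu_0=0$. For $k\ge1$, induction gives $d_{k-1}\ne0$, so $c_k>0$, and we put $Q=y_{k-1}d_{k-1}^{T}/c_k$. Then (2.2) reads $\beta_kd_{k-1}=(Q^T-Q^TQ)\theta_k$ and $\varpi_ky_{k-1}=\nu_kQ\theta_k$. In both cases,

$$d_k=-(I-Q^T-\nu_kQ+Q^TQ)\,\theta_k,\qquad \|Q\|\le1/\mu,\qquad 0\le\nu_k\le\tilde\nu.$$

Hence $\|d_k\|\le N\|\theta_k\|$ and

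$$-\langle\theta_k,d_k\rangle=\Big(1-\frac{(1+\nu_k)^2}{4}\Big)\|\theta_k\|^2+\Big\|Q\theta_k-\frac{1+\nu_k}{2}\theta_k\Big\|^2\ge M\|\theta_k\|^2.$$

The Cauchy–Schwarz inequality now gives $\|d_k\|\ge M\|\theta_k\|$. $\square$

### 2.2. Algorithm description

The step length $t_k$ is the first number $t$ in the list $\eta,\eta\rho,\eta\rho^2,\dots$ that satisfies

$$-\langle\theta(a_k+td_k),d_k\rangle\ge\sigma t\,\|\theta(a_k+td_k)\|\,\|d_k\|^2. \tag{2.3}$$

With $z_k=a_k+t_kd_k$, the update is

$$a_{k+1}=P_\Theta[a_k-\gamma w_k\theta(z_k)],\qquad w_k=\frac{\langle\theta(z_k),a_k-z_k\rangle}{\|\theta(z_k)\|^2}. \tag{2.4}$$

Here $P_\Theta$ is the Euclidean projection onto $\Theta$. It fixes the points of $\Theta$ and satisfies $\|P_\Theta[a]-P_\Theta[b]\|\le\|a-b\|$.

**Algorithm 1** (the ILR algorithm of [5]). Choose $a_0\in\mathbb R^n$, $\mu,\eta,\sigma>0$, $\tilde\nu,\rho\in(0,1)$, $\gamma\in(0,2)$ and $\tau\ge0$. For $k=0,1,\dots$:

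1. If $\|\theta_k\|\le\tau$, stop.
2. Compute $d_k$ by (2.1) and $t_k$ by (2.3), and set $z_k=a_k+t_kd_k$.
3. If $z_k\in\Theta$ and $\|\theta(z_k)\|<\tau$, stop.
4. Compute $a_{k+1}$ by (2.4).

The tolerance in [5] is positive. We also allow $\tau=0$, the natural setting for a limit statement, and then read the inequality in Step 3 as $\theta(z_k)=0$. As in [5], the existence of $a_{k+1}$ presupposes $\theta(z_k)\ne0$; see Remark 1.

## 3. Properties analysis

We work under the hypotheses of [5].

**Assumption B:**

- (B1) The solution set $\Theta_*$ of (1.1) contains at least one point.
- (B2) The mapping $\theta$ is continuous, and $\langle\theta(a)-\theta(b),a-b\rangle\ge0$ for all $a,b\in\mathbb R^n$.

Write $r_k=\|z_k-a_k\|=t_k\|d_k\|$, and define

$$E(a,z)=\|\theta(z)-\theta(a)\|+\sigma\|\theta(z)\|\,\|z-a\|.$$

The function $E$ is continuous and $E(a,a)=0$. The next lemma shows that any rejected trial point bounds the residual through $E$.

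**Lemma 2.** *Let (B2) hold. If $t>0$ fails the test (2.3) in Step 2, and $z=a_k+td_k$, then*

$$M\|\theta_k\|\le N E(a_k,z). \tag{3.1}$$

*In particular, the line search terminates.*

*Proof.* Lemma 1, the Cauchy–Schwarz inequality and the failure of (2.3) give

$$M\|\theta_k\|^2\le\langle\theta(z)-\theta_k,d_k\rangle-\langle\theta(z),d_k\rangle\le E(a_k,z)\|d_k\|\le NE(a_k,z)\|\theta_k\|.$$

Divide by $\|\theta_k\|>0$. The right side of (3.1) tends to zero as $t\downarrow0$, so every sufficiently small $t$ passes the test. $\square$

The following is the standard distance estimate for the technique of [1], which also appears in [5, (3.5)].

**Lemma 3.** *Let Assumption B hold and let $a_*\in\Theta_*$. Every update (2.4) satisfies*

$$\|a_{k+1}-a_*\|^2\le\|a_k-a_*\|^2-\gamma(2-\gamma)\sigma^2r_k^4. \tag{3.2}$$

*Proof.* Put $v=\theta(z_k)/\|\theta(z_k)\|$ and $h=\langle v,a_k-z_k\rangle$, so that $a_{k+1}=P_\Theta[a_k-\gamma hv]$. The test (2.3) says that $h\ge\sigma r_k^2$. Monotonicity gives $\langle v,z_k-a_*\rangle\ge0$, that is, $\langle v,a_k-a_*\rangle\ge h$. Therefore

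$$\|a_{k+1}-a_*\|^2\le\|a_k-a_*-\gamma hv\|^2\le\|a_k-a_*\|^2-\gamma(2-\gamma)h^2,$$

and (3.2) follows. $\square$

We can now prove [5, Theorem 1].

**Theorem 1.** *Under Assumption B, every infinite sequence generated by Algorithm 1 satisfies*

$$\lim_{k\to\infty}\|\theta_k\|=0.$$

*Proof.* Fix $a_*\in\Theta_*$. By (3.2), all iterates lie in the ball $K=\{a:\|a-a_*\|\le\|a_0-a_*\|\}$, and $\sum_k r_k^4<\infty$. Since $E$ is uniformly continuous on compact sets and $E(a,a)=0$,

$$\omega(r):=\max\{E(a,z):a\in K,\ \|z-a\|\le r\}\longrightarrow0\quad\text{as }r\downarrow0. \tag{3.3}$$

If $t_k=\eta$, Lemma 1 gives $M\|\theta_k\|\le\|d_k\|=r_k/\eta$. Otherwise the step $t_k/\rho$ was rejected, and Lemma 2 gives $M\|\theta_k\|\le N\omega(r_k/\rho)$. Thus, for every $k$,

$$M\|\theta_k\|\le\max\{r_k/\eta,\ N\omega(r_k/\rho)\}. \tag{3.4}$$

The right side tends to zero because $r_k\to0$. $\square$

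The proof of the main theorem is complete. We add two consequences, neither of which was used above.

**Corollary 1.** *Let Assumption B hold, and let $a_*$ and $\omega$ be as in the preceding proof.*

(i) *Every infinite sequence $\{a_k\}$ generated by Algorithm 1 converges to a solution of (1.1).*

(ii) *Let $\tau>0$, and choose $\delta>0$ with $\max\{\delta/\eta,\,N\omega(\delta/\rho)\}\le M\tau$. Then the number of updates is at most*

$$\frac{\|a_0-a_*\|^2}{\gamma(2-\gamma)\sigma^2\delta^4}.$$

*Proof.* (i) The sequence is bounded and lies in $\Theta$ for $k\ge1$, so it has a cluster point $\bar a\in\Theta$. Theorem 1 gives $\theta(\bar a)=0$. By Lemma 3, $\|a_k-\bar a\|$ is nonincreasing, and hence it tends to zero.

(ii) Such a $\delta$ exists by (3.3). The derivation of (3.4) applies to each update of a finite run as well. At each update $\|\theta_k\|>\tau$, so $r_k>\delta$ because $\omega$ is nondecreasing. Summing (3.2) gives the bound. $\square$

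**Remark 1.** The update in [5] is undefined if the line search accepts a zero of $\theta$ outside $\Theta$. This can happen under Assumption B. Take $\theta(x_1,x_2)=(0,x_2)$, $\Theta=\{x:x_1=x_2\}$, $a_0=(1,1)$, $\eta=1$ and $\tau<1$. Then $z_0=(1,0)$ is accepted and $w_0=0/0$. Such a run generates no infinite sequence, so it falls outside both [5, Theorem 1] and Theorem 1 above.

Requiring strict inequality in (2.3) forces $\theta(z_k)\ne0$ and removes this breakdown. All our proofs apply unchanged to that variant, because Lemma 2 uses only the non-strict reverse of (2.3).

## 4. Conclusions

For a solvable problem with a continuous monotone mapping, the convergence theorem for the ILR algorithm follows from two inequalities. Inequality (3.2) forces the trial steps to vanish, and (3.4) transfers this to the residuals. The estimate behind (3.4) also shows that the line search terminates, so no separate argument is needed for that. Apart from elementary algebra and limits, the proof of Theorem 1 uses only the nonexpansiveness of the projection and the uniform continuity of a continuous function on a compact set. The formula for the direction enters only through Lemma 1, so the same proof covers any direction satisfying those bounds.
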